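Claude

*Autonomous unpublished manuscript*

UDC 517.9
MSC 47J20, 65K15, 90C25, 91A05

# A MIRROR-PROX ALGORITHM WITH A NEARLY DIMENSION-FREE RATE FOR AFFINE MONOTONE VARIATIONAL INEQUALITIES ON PRODUCTS OF SIMPLICES

**Abstract.** We consider variational inequalities on a product of simplices with $N\ge2$ coordinates in total. The usual complexity bounds for mirror-prox methods grow polynomially with the number of simplices. We propose an entropic method of Popov type for which this growth is polylogarithmic. For an affine monotone operator $A$ it reaches the gap $O(\omega\ln^4N/n)$ after $n$ evaluations of $A$, where $\omega$ is the largest value of $(Ax-Ax',y-y')$ over feasible points. In particular, every zero-sum game on two such products with a biaffine payoff bounded by 1 is solved to accuracy $\varepsilon$ in $O(\varepsilon^{-1}\ln^4N)$ iterations. For deterministic methods in high dimension this is optimal up to the logarithmic factor. The analysis extends to convex subsets of packing polytopes and to nonlinear operators satisfying a Lipschitz condition for square functions. For pseudo-monotone operators of this class the iterates converge to a solution.

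**Keywords:** variational inequality, mirror-prox algorithm, product of simplices, Grothendieck inequality, complexity.

## 1. Introduction

Equilibrium problems in networks and games often take the form of variational inequalities on a product of many simplices. Each simplex describes the choice of one agent or one origin–destination pair. The basic first-order tools are the extragradient method of Korpelevich [1], the method of Popov [2], and the mirror-prox method of Nemirovski [3]. On one simplex the entropy makes the complexity of mirror-prox logarithmic in the dimension.

Denisov, Dudar, Semenov and Vedel [4] combined Popov's method with Bregman divergences in order to exploit the structure of the feasible set. They wrote the method out for a product of $p$ scaled simplices and named problems of huge size as their goal. On such a product, however, the entropy loses much of its advantage. If each simplex has at most $m$ coordinates, the standard estimate for the sum of the entropies is of order $p\ln m/n$. Even with the best fixed weights on the entropies, a factor $\sqrt p$ can remain in this estimate (Remark 6).

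The difficulty has been overcome in special cases. For games between one simplex and a cube, Sherman's area convexity [5] gives $O(\varepsilon^{-1}\ln N)$ iterations; see also [6]. On a cube, Grothendieck's factorization provides a good fixed diagonal metric for any affine operator, and adaptive methods [7] compete with such metrics. For games between two single simplices, Karmarkar, O'Carroll and Sidford [8] obtained $\widetilde O(\varepsilon^{-2/3})$ evaluations. For general products, the bounds of [8] and those for the dilated entropy [9] involve the logarithm of the number of pure strategies, which is already linear in $p$. We know of no earlier bound $\varepsilon^{-1}\operatorname{polylog}N$ for all bounded biaffine games on products of simplices.

In this paper we prove such a bound. It holds for every affine monotone variational inequality on a product of simplices. The method uses one operator evaluation per iteration, has an explicit prox step, and needs only a rough estimate of one scale parameter. We also treat nonlinear operators satisfying condition (4) below, which is stronger than ordinary Lipschitz continuity. In the special cases covered by [5] and [8], the bounds of those papers remain better than ours.

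The method makes two changes to the entropic scheme. It truncates the prox center at the coordinatewise record of the previous iterates, and it increases the weight of each simplex whenever that simplex moves. Together these control, in every simplex simultaneously, the quantity
$$\sum_i\Big(\sum_t(x_{t+1,i}-x_{t,i})^2\Big)^{1/2}.$$
Grothendieck's inequality then bounds the extrapolation error of the whole run at once. This estimate of the trajectory, and its use in place of a step-by-step Lipschitz estimate, are the new elements.

Several ingredients are borrowed. The one-sequence form of the extrapolation is due to Malitsky and Tam [10]. Step sizes driven by the movement of the iterates appear in [7, 11], and the shifted entropy appears in [12]. Gaining a negative regret term whenever a coordinate sets a record is an idea from bandit algorithms [13, 14], where it is done by increasing learning rates. The lattice form of Grothendieck's inequality is due to Krivine; see [15, Theorem 1.f.14].

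Section 2 states the problem and the assumptions. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 gives the applications to products of simplices and a lower bound. Section 6 lists open questions.

## 2. Preliminaries

We write $(a,b)$ for the scalar product. Products, quotients, powers, logarithms, absolute values, maxima, minima and inequalities of vectors are understood coordinatewise.

Let $P$ be a nonnegative $p\times N$ matrix with no zero column and at most $m$ nonzero entries in each row. Put
$$\|x\|=\max_k(P|x|)_k,\qquad \|a\|_*=\max_{\|x\|\le1}(a,x),\qquad Q=\{x\ge0:\ \|x\|\le1\}.$$
Both norms are monotone in the absolute values of the coordinates. For a square matrix $M$, let $\|M\|=\max\{(Mx,y):\|x\|\le1,\ \|y\|\le1\}$.

For a set $C$ and an operator $A:C\to\mathbb R^N$, consider the variational inequality
$$\text{find } x\in C \text{ such that } (Ax,y-x)\ge0\quad\forall y\in C, \tag{1}$$
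and the dual problem
$$\text{find } x\in C \text{ such that } (Ay,y-x)\ge0\quad\forall y\in C. \tag{2}$$
Their gap functions are
$$G(x)=\max_{y\in C}(Ax,x-y),\qquad G^d(x)=\max_{y\in C}(Ay,x-y).$$

The *square function* of a finite family of vectors is the vector $\operatorname{sq}(v_t)=(\sum_tv_t^2)^{1/2}$. The Cauchy–Schwarz inequality in each coordinate gives
$$\sum_t(a_t,v_t)\le\|\operatorname{sq}(a_t)\|_*\,\|\operatorname{sq}(v_t)\|. \tag{3}$$

We assume the following.

- **(A1)** The set $C$ is a nonempty closed convex subset of $Q$.
- **(A2)** There is $L>0$ such that, for all finite families $u_t,v_t\in C$,
$$\|\operatorname{sq}(Au_t-Av_t)\|_*\le L\,\|\operatorname{sq}(u_t-v_t)\|. \tag{4}$$

**Remark 1.** The main example is the product of scaled probability simplices
$$C=\prod_{k=1}^pr_kS_{m_k},\qquad r_k>0. \tag{5}$$
Here $P_{ki}=1/r_k$ if coordinate $i$ belongs to block $k$, and $P_{ki}=0$ otherwise. Thus $m=\max_km_k$ and $\|x\|=\max_k\|x^k\|_1/r_k$, where $x^k$ is the $k$-th block of $x$.

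**Remark 2.** Condition (4) for one pair is Lipschitz continuity. Since $C$ is compact, (1) therefore has a solution. The operator is monotone if $(Ax-Ay,x-y)\ge0$ on $C$. It is pseudo-monotone if $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$. In the latter case every solution of (1) solves (2).

We use Grothendieck's inequality in the following form [16]. For every real matrix $(b_{ij})$ and all unit vectors $\alpha_i,\beta_j$ of a Euclidean space,
$$\sum_{i,j}b_{ij}(\alpha_i,\beta_j)\le1.8\max_{\epsilon_i,\delta_j=\pm1}\sum_{i,j}b_{ij}\epsilon_i\delta_j. \tag{6}$$

**Proposition 1.** *Condition (4) holds in each of the following cases.*

*(a) $Ax=Mx+b$ and $L\ge1.8\|M\|$.*

*(b) $|Ax-Ay|\le K|x-y|$ on $C$ for a nonnegative matrix $K$, and $L\ge\|K\|$.*

*Proof.* Put $e_t=u_t-v_t$ and $\sigma=\operatorname{sq}(e_t)$.

(a) This is Krivine's argument. Write $(e_{t,j})_t=\sigma_j\beta_j$ with a unit vector $\beta_j$. Let $\alpha_i$ be a unit vector in the direction of $((Me_t)_i)_t$, chosen arbitrarily if that vector is zero. For $y\in Q$, inequality (6) gives
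$$(\operatorname{sq}(Me_t),y)=\sum_{i,j}y_iM_{ij}\sigma_j(\alpha_i,\beta_j)\le1.8\max_{\epsilon,\delta}(M(\delta\sigma),\epsilon y)\le1.8\|M\|\,\|\sigma\|.$$
Maximizing over $y\in Q$ gives (4).

(b) By Minkowski's inequality, $\operatorname{sq}(Au_t-Av_t)\le\operatorname{sq}(K|e_t|)\le K\sigma$. Finally, $\|K\sigma\|_*\le\|K\|\|\sigma\|$. □

We now construct the divergence. Define the vector $\nu$ by $\nu_i=1/(m\max_kP_{ki})$. Then
$$\|\nu\|\le1,\qquad x\le m\nu\quad\forall x\in Q.$$
For $a,b\in Q$ define the nonnegative vector
$$H(a,b)=(a+\nu)\ln\frac{a+\nu}{b+\nu}-a+b.$$
It satisfies the three-point identity
$$(u-a)\ln\frac{a+\nu}{b+\nu}=H(u,b)-H(u,a)-H(a,b) \tag{7}$$
and the inequalities
$$\|H(a,b)\|\le2\ln(m+1)+1, \tag{8}$$
$$(a-b)^2\le2(\max\{a,b\}+\nu)\,H(a,b), \tag{9}$$
$$\nu\ln^2\frac{a+\nu}{b+\nu}\le2H(a,b). \tag{10}$$

Here (8) follows from $H(a,b)\le(a+\nu)\ln(m+1)+b$. Inequality (9) is Taylor's formula, since the second derivative of $H$ in $a$ is $1/(a+\nu)$. For (10), fix a coordinate and put $r=\ln\frac{a+\nu}{b+\nu}$. Then $H=\int_0^r\tau(b+\nu)e^\tau d\tau$, and $(b+\nu)e^\tau\ge\nu$ for $\tau$ between $0$ and $r$.

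A positive weight vector $\mu\in\mathbb R^p$ defines the Bregman divergence
$$d_\mu(a,b)=(\mu,PH(a,b)).$$

## 3. The Algorithm

Put $\ell=1+4\ln(m+1)$, so that $\ell>3.7$.

---

**Algorithm 1. Mirror-prox with a truncated center**

Choose $x_1\in C$ and $\theta>0$. Set $x_0=c_1=s_1=x_1$ and $\mu_1=(\theta,\dots,\theta)$. For $n=1,2,\dots$ compute
$$
\begin{aligned}
g_n&=2Ax_n-Ax_{n-1},\\
x_{n+1}&=\arg\min_{y\in C}\{(g_n,y)+d_{\mu_n}(y,c_n)\},\\
c_{n+1}&=\min\{x_{n+1},s_n\},\qquad s_{n+1}=\max\{x_{n+1},s_n\},\\
q_n&=H(x_{n+1},c_n)+s_{n+1}-s_n,\\
\mu_{n+1,k}&=\mu_{n,k}\Big(1+\frac{(Pq_n)_k}{2\ell}\Big),\qquad k=1,\dots,p.
\end{aligned}
$$
The averaged point is $\bar x_n=\frac1n\sum_{t=2}^{n+1}x_t$.

---

The vector $s_n$ is the coordinatewise maximum of $x_1,\dots,x_n$, so $s_n\le m\nu$. The center $c_n$ lies in $Q$ but may lie outside $C$. The vector $q_n\ge0$ measures the movement made in step $n$.

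**Remark 3.** On the product (5) the prox step is explicit. For $i$ in block $k$,
$$x_{n+1,i}=\max\Big\{0,\ \gamma_k\Big(c_{n,i}+\frac{r_k}m\Big)\exp\Big(-\frac{r_kg_{n,i}}{\mu_{n,k}}\Big)-\frac{r_k}m\Big\},$$
where $\gamma_k>0$ makes the block sum equal to $r_k$. It is found by sorting. An iteration costs one evaluation of $A$ and $O(N\ln(m+1))$ further operations, counting exponentials and logarithms as single operations.

## 4. Main Results

Throughout this section (A1) and (A2) hold. We use the notation
$$W_n=\sum_k\mu_{n,k},\qquad \rho_n=\ln\frac{\max_k\mu_{n+1,k}}\theta,\qquad \sigma_n=\Big(\sum_{t=1}^n(x_{t+1}-x_t)^2\Big)^{1/2}.$$
For $u\in C$ put
$$V_n(u)=H(u,c_n)+(u+\nu)\ln\frac{(m+1)\nu}{s_n+\nu},\qquad \Phi_n(u)=(\mu_n,PV_n(u)).$$
The logarithm here lies between $0$ and $\ln(m+1)$. Together with (8), this gives
$$V_n(u)\ge0,\qquad \|V_n(u)\|\le\ell,\qquad 0\le\Phi_n(u)\le\ell W_n. \tag{11}$$

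The first lemma shows that the growth of the weights is more than paid for by the movement that causes it.

**Lemma 1.** *For all $n\ge1$ and $u\in C$,*
$$(g_n,x_{n+1}-u)\le\Phi_n(u)-\Phi_{n+1}(u)-\ell\,(W_{n+1}-W_n). \tag{12}$$

*Proof.* The optimality condition for $x_{n+1}$ is
$$(g_n,x_{n+1}-u)\le\Big(P^{T}\mu_n,\ (u-x_{n+1})\ln\frac{x_{n+1}+\nu}{c_n+\nu}\Big). \tag{13}$$

In each coordinate one of two cases occurs. Either $x_{n+1}=s_{n+1}$ and $c_{n+1}=s_n$, or $x_{n+1}=c_{n+1}$ and $s_{n+1}=s_n$. In both cases
$$x_{n+1}-c_{n+1}=s_{n+1}-s_n,\qquad \frac{x_{n+1}+\nu}{c_{n+1}+\nu}=\frac{s_{n+1}+\nu}{s_n+\nu}. \tag{14}$$
Hence
$$H(u,c_{n+1})-H(u,x_{n+1})=(u+\nu)\ln\frac{s_{n+1}+\nu}{s_n+\nu}-(s_{n+1}-s_n).$$
By the definitions of $V_n=V_n(u)$ and $q_n$, this means that
$$V_n-V_{n+1}-q_n=H(u,c_n)-H(u,x_{n+1})-H(x_{n+1},c_n).$$
Using (7) in (13), we obtain
$$
\begin{aligned}
(g_n,x_{n+1}-u)&\le(\mu_n,P(V_n-V_{n+1}-q_n))\\
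&=\Phi_n(u)-\Phi_{n+1}(u)+(\mu_{n+1}-\mu_n,PV_{n+1})-(\mu_n,Pq_n).
\end{aligned}
$$
By (11), the third term on the right is at most $\ell(W_{n+1}-W_n)$. The update of the weights gives
$$(\mu_n,Pq_n)=2\ell\,(W_{n+1}-W_n), \tag{15}$$
and (12) follows. □

The second lemma bounds the square function of the trajectory by the logarithm of the weights.

**Lemma 2.** *For all $n\ge1$ we have $\|\sigma_n\|\le1+4\ell\rho_n$.*

*Proof.* Put $h=\sum_{t=1}^nH(x_{t+1},c_t)$, and write
$$x_{t+1}-x_t=(x_{t+1}-c_t)-(x_t-c_t).$$
For $t\le n$, both $x_{t+1}$ and $c_t$ are at most $s_{n+1}$. So (9) gives
$$\sum_{t=1}^n(x_{t+1}-c_t)^2\le2(s_{n+1}+\nu)h.$$
By (14), the vectors $x_t-c_t$, $t\le n$, are nonnegative with sum $s_n-s_1\le s_{n+1}-s_1$. Minkowski's inequality and the bound $\sqrt{2ab}\le a/2+b$ now yield
$$\sigma_n\le\tfrac12(s_{n+1}+\nu)+h+(s_{n+1}-s_1)\le\tfrac12(x_1+\nu)+\tfrac32\sum_{t=1}^nq_t. \tag{16}$$

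Since $s_{t+1}-s_t\le x_{t+1}$, inequality (8) gives $\|q_t\|\le2\ln(m+1)+2\le\ell$. Also $\ln(1+a)\ge\frac45a$ for $0\le a\le\frac12$. Therefore, for every $k$,
$$\rho_n\ge\sum_{t=1}^n\ln\Big(1+\frac{(Pq_t)_k}{2\ell}\Big)\ge\frac2{5\ell}\sum_{t=1}^n(Pq_t)_k.$$
Thus $\|\sum_{t\le n}q_t\|\le\frac52\ell\rho_n$. Taking norms in (16) proves the lemma. □

A large weight thus produces a gain exponential in $\rho_n$. We show next that the extrapolation error is only quadratic in $\rho_n$. Put
$$\Lambda=1+2\ln\Big(2p+\frac{64\ell L}\theta\Big),\qquad \Gamma=2\ell p\theta+16L\ell^2\Lambda^2, \tag{17}$$
$$R_n(u)=\sum_{t=2}^{n+1}(Ax_t,x_t-u).$$

**Lemma 3.** *For each $n\ge1$, either $R_n(u)<0$ for all $u\in C$, or*
$$\|\sigma_n\|\le4\ell\Lambda\qquad\text{and}\qquad R_n(u)+\ell W_{n+1}\le\Gamma\quad\forall u\in C. \tag{18}$$

*Proof.* Let $\Delta_t=Ax_t-Ax_{t-1}$, so that $\Delta_1=0$ and $Ax_{t+1}=g_t+\Delta_{t+1}-\Delta_t$. Then
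$$
\begin{aligned}
(Ax_{t+1},x_{t+1}-u)={}&(g_t,x_{t+1}-u)+(\Delta_{t+1},x_{t+1}-u)\\
&-(\Delta_t,x_t-u)-(\Delta_t,x_{t+1}-x_t).
\end{aligned}\tag{19}
$$
Sum over $t=1,\dots,n$. By (11), (12) and $W_1=p\theta$,
$$R_n(u)+\ell W_{n+1}\le2\ell p\theta+\sum_{t=2}^n(\Delta_t,x_t-x_{t+1})+(\Delta_{n+1},x_{n+1}-u).$$

By (4), the square function of $\Delta_2,\dots,\Delta_{n+1}$ has dual norm at most $L\|\sigma_n\|$. The square function of the vectors paired with them has norm at most $\|\sigma_n\|+2$. By (3) and Lemma 2, these scalar products sum to at most
$$L(\|\sigma_n\|+1)^2\le16L\ell^2(1+\rho_n)^2.$$
Hence
$$R_n(u)+\ell W_{n+1}\le2\ell p\theta+16L\ell^2(1+\rho_n)^2. \tag{20}$$

If $1+\rho_n\le\Lambda$, then (18) follows from (20) and Lemma 2.

Otherwise $e^{\rho_n/2}>2p+64\ell L/\theta$. Since $(1+\rho)^2\le4e^{\rho/2}$ for $\rho\ge0$,
$$\ell W_{n+1}\ge\ell\theta e^{\rho_n}>(2\ell p\theta+64L\ell^2)e^{\rho_n/2}\ge2\ell p\theta+16L\ell^2(1+\rho_n)^2.$$
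In this case (20) gives $R_n(u)<0$ for every $u\in C$. □

We can now state the main estimate.

**Theorem 1.** *Let (A1) and (A2) hold, let $\theta>0$, and define $\Gamma$ by (17). Then the iterates of Algorithm 1 satisfy*
$$\sum_{t=2}^{n+1}(Ax_t,x_t-u)\le\Gamma\qquad\forall n\ge1,\ \ \forall u\in C.$$
*If $A$ is monotone, then $G^d(\bar x_n)\le\Gamma/n$. If $A$ is monotone and affine, then also $G(\bar x_n)\le\Gamma/n$.*

*Proof.* The first inequality holds in both cases of Lemma 3. For monotone $A$ we have $(Au,x_t-u)\le(Ax_t,x_t-u)$, and averaging gives the bound on $G^d$. If $A$ is also affine, the function $x\mapsto(Ax,x-u)$ is convex on $C$. Jensen's inequality then gives the bound on $G$. □

**Remark 4.** For $\theta=L/p$,
$$\Gamma=O\big(L\ln^2(m+1)\,\ln^2(p\ell)\big)=O\big(L\ln^4(N+p)\big)$$
with absolute constants. The last bound keeps its order if $\theta$ is smaller than $L/p$ by any fixed power of $N+p$. The algorithm uses neither the entries of $M$ nor the matrix $K$ from Proposition 1.

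We turn to pseudo-monotone operators, the class considered in [4].

**Theorem 2.** *Let (A1) and (A2) hold, and let $\theta>0$.*

*(a) If (2) has a solution, then*
$$\frac1n\sum_{t=2}^{n+1}G(x_t)\le2\Gamma\sqrt{\frac mn}\qquad\forall n\ge1.$$

*(b) If $A$ is pseudo-monotone, this estimate holds and $(x_n)$ converges to a solution of (1).*

*Proof.* (a) A solution $z$ of (2) satisfies $R_n(z)\ge0$. Lemma 3 therefore gives, for every $n$,
$$\ell W_{n+1}\le\Gamma,\qquad\|\sigma_n\|\le4\ell\Lambda. \tag{21}$$

Choose $u_t\in C$ attaining $G(x_{t+1})$, and put $y_t=x_{t+1}-u_t$. Then $\|y_t\|\le2$, $y_t^2\le m\nu|y_t|$, and
$$G(x_{t+1})=(g_t,y_t)+(\Delta_{t+1}-\Delta_t,y_t). \tag{22}$$

Apply the Cauchy–Schwarz inequality to (13), and then use (10), (15) and (21):
$$
\begin{aligned}
(g_t,y_t)&\le\Big(P^T\mu_t,\ \nu\ln^2\frac{x_{t+1}+\nu}{c_t+\nu}\Big)^{1/2}\Big(P^T\mu_t,\ \frac{y_t^2}\nu\Big)^{1/2}\\
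&\le\sqrt{4\ell(W_{t+1}-W_t)}\,\sqrt{2mW_t}\le\sqrt{8m\Gamma(W_{t+1}-W_t)}.
\end{aligned}\tag{23}
$$
Summing and using (21) once more gives
$$\sum_{t=1}^n(g_t,y_t)\le\Gamma\sqrt{8mn/\ell}\le\tfrac32\Gamma\sqrt{mn}.$$

Each row of $P$ has at most $m$ nonzero entries. Hence, for every $k$,
$$\sum_iP_{ki}\Big(\sum_{t=1}^ny_{t,i}^2\Big)^{1/2}\le\sqrt m\,\Big(\sum_{t=1}^n\sum_iP_{ki}^2y_{t,i}^2\Big)^{1/2}\le2\sqrt{mn}.$$
So $\|\operatorname{sq}(y_t)\|\le2\sqrt{mn}$. By (3), (4) and (21),
$$\sum_{t=1}^n(\Delta_{t+1}-\Delta_t,y_t)\le4L\|\sigma_n\|\sqrt{mn}\le16L\ell\Lambda\sqrt{mn}\le\tfrac12\Gamma\sqrt{mn}.$$
Summing (22) proves (a).

(b) By Remark 2, part (a) applies. By (21), the nondecreasing sequence $(\mu_n)$ converges, and
$$\sum_t\|x_{t+1}-x_t\|^2<\infty.$$
In particular $\Delta_n\to0$. The sequence $(s_n)$ is nondecreasing and bounded, so it converges too, and $x_n-c_n\to0$ by (14).

Relations (22) and (23) show that $G(x_n)\to0$. Let $z$ be a cluster point of $(x_n)$. Since $G$ is continuous, $z$ solves (1), and hence (2).

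Put $a_t=\Phi_t(z)-(\Delta_t,x_t-z)$. For $u=z$ the left side of (19) is nonnegative. Together with (12), this gives
$$a_{t+1}\le a_t+L\|x_t-x_{t-1}\|\,\|x_{t+1}-x_t\|.$$
The last terms are summable and $(a_t)$ is bounded below, so $(a_t)$ converges. Thus $\Phi_n(z)$ converges. Since $\mu_n$ and $s_n$ converge, so does $d_{\mu_n}(z,c_n)$.

Along a subsequence $c_n\to z$, and $H$ is continuous on $Q\times Q$. The limit of $d_{\mu_n}(z,c_n)$ is therefore zero. Since $P^T\mu_n\ge P^T\mu_1>0$, inequality (9) gives $c_n\to z$, and so $x_n\to z$. □

**Remark 5.** Orabona [17] points out that the usual cluster-point argument for the Bregman version of Popov's method fails at the boundary for the unshifted entropy. He gives a separate proof for smooth convex–concave problems on two simplices. The shift $\nu$ removes this difficulty here, so Theorem 2 covers boundary solutions.

## 5. Applications and a Lower Bound

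On a product of simplices, the constant for an affine operator can be expressed through its values on the feasible set alone. Put
$$\omega=\max\{(Ax-Ax',y-y'):\ x,x',y,y'\in C\}.$$

**Theorem 3.** *Let $C$ be the product (5), with $N\ge2$, and let $Ax=Mx+b$ be monotone on $C$. Let $\bar\omega>0$ satisfy $\bar\omega\ge\omega$. Then Algorithm 1 with $\theta=\bar\omega/p$ gives*
$$G(\bar x_n)=O\Big(\frac{\bar\omega\ln^2(m+1)\ln^2(p\ell)}n\Big)=O\Big(\frac{\bar\omega\ln^4N}n\Big)$$
*with absolute constants.*

*Proof.* Fix $z\in C$ and define a linear map $\Pi$ blockwise by
$$(\Pi x)^k=x^k-\frac{\sum_ix^k_i}{r_k}\,z^k.$$
Then $\Pi v=v$ for $v\in C-C$, and $x=z+\Pi x$ for $x\in C$. Moreover, $z+\Pi x\in C$ for every $x\in Q$.

The positive and negative parts of a vector with $\|x\|\le1$ lie in $Q$. Hence $\Pi$ maps the unit ball into $C-C$, and $\|\Pi^TM\Pi\|\le\omega$.

On $C$ the operator $A'=\Pi^TA$ equals $\Pi^TM\Pi x+\Pi^TAz$. By Proposition 1 it satisfies (A2) with $L=1.8\bar\omega$. Also $(A'x,v)=(Ax,v)$ for all $v\in C-C$. So $A'$ is monotone on $C$ and has the same iterates and gap function as $A$. Apply Theorem 1 to $A'$, and note that $m,p\le N$. □

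**Corollary 1.** *Let $X$ and $Y$ be products of simplices with $N$ coordinates in total. Let $f$ be affine in each of its two arguments, with $|f|\le1$ on $X\times Y$. For $0<\varepsilon\le1$, Algorithm 1 with $\theta=8/p$ finds, in $O(\varepsilon^{-1}\ln^4N)$ iterations, a pair $(\bar x,\bar y)$ such that*
$$\max_{y\in Y}f(\bar x,y)-\min_{x\in X}f(x,\bar y)\le\varepsilon.$$

*Proof.* The operator $A=(\nabla_xf,-\nabla_yf)$ is affine and monotone on $X\times Y$, and $G$ is the duality gap. The expression defining $\omega$ is a difference of two terms of the form
$$f(x,y)-f(x',y)-f(x,y')+f(x',y').$$
Hence $\omega\le8$, and Theorem 3 applies. □

A Minkowski sum of polytopes with $N$ listed vertices in total is a linear image of a product of simplices. Corollary 1 therefore also covers games on such sums, including zonotopes.

For a nonlinear example, consider network equilibrium with path flows in (5) and link–path incidence matrix $D$. Let the link cost map $\tau$ be monotone, and let $|\tau(v)-\tau(v')|\le J|v-v'|$ for a nonnegative matrix $J$. The costs need not be separable or symmetric. The operator $Ax=D^T\tau(Dx)$ satisfies Proposition 1(b) with $K=D^TJD$. Every point of $Q$ is dominated by a point of $C$, so we may take
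$$L=\max_{x,y\in C}(JDx,Dy).$$
With $\theta=L/p$, Theorem 1 gives $G^d(\bar x_n)=O(L\ln^4N/n)$, where $N$ is the number of paths.

**Remark 6.** Fixed weights do not give such bounds through the classical estimate [3]. Take $f(x,y)=\sum_jx_jy_j$ on $S_d\times[0,1]^d$, regarding each segment as a simplex with two vertices. Give the entropy of $x$ the weight $a$, and let $b$ be the smallest weight of a segment. The Lipschitz constant in the corresponding norm is at least of order $(ab)^{-1/2}$. The Bregman radius is at least of order $a+db$. Their product, which is the constant in the classical estimate, is at least of order $\sqrt d$.

Finally, we show that the exponent of $\varepsilon$ in Corollary 1 cannot be improved by a deterministic method. The proof adapts the resisting-oracle argument of Nemirovsky [18] to the cube.

**Theorem 4.** *Let $n\ge1$, $d=2(n+1)^2$ and $X=Y=[-1,1]^d$. For every deterministic method that evaluates $\nabla f$ at $n$ points and returns a pair in $X\times Y$, there is a biaffine $f$ with $|f|\le1$ for which the returned pair has duality gap at least $1/(8(n+1))$.*

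*Proof.* Put $T=n+1$ and split the $d$ coordinates into $T$ groups of size $2T$. We shall choose $a_t,b_t\in[-1,1]^d$, supported in group $t$, with $\|a_t\|_1,\|b_t\|_1\ge T$. Define
$$\xi_0=\tfrac12,\qquad\xi_t(x)=\frac{(a_t,x)}{2T},\qquad\eta_t(y)=\frac{(b_t,y)}{2T},$$
$$f(x,y)=\frac1{2T}\sum_{t=1}^T\eta_t(y)\big(\xi_t(x)-\xi_{t-1}(x)\big).$$
Then $|f|\le1$. For $t\ge1$, the forms $\xi_t$ and $\eta_t$ independently take all values in $[-\frac12,\frac12]$.

Denote the queries by $(x_1,y_1),\dots,(x_n,y_n)$ and the returned pair by $(x_T,y_T)$. Once $(x_t,y_t)$ is named, consider the vectors in $[-1,1]^d$ that are supported in group $t$ and orthogonal to $x_1,\dots,x_t$. Let $a_t$ be an extreme point of this polytope. At most $t$ of its $2T$ coordinates in the group lie strictly between $-1$ and $1$, so $\|a_t\|_1\ge T$. Choose $b_t$ in the same way from $y_1,\dots,y_t$.

By construction, $\xi_t(x_j)=\eta_t(y_j)=0$ for $t\ge j$. Thus $\nabla f(x_j,y_j)$ depends only on the vectors $a_t,b_t$ with $t\le j$. These are fixed when query $j$ is answered, so all answers agree with the final function $f$.

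Since $\xi_0=\frac12$ and $\xi_T(x_T)=0$,
$$\max_yf(x_T,y)\ge\frac1{4T}\sum_{t=1}^T|\xi_t(x_T)-\xi_{t-1}(x_T)|\ge\frac1{8T}.$$
A point $x$ with $\xi_t(x)=\frac12$ for all $t$ gives $f(x,y_T)=0$. The duality gap is therefore at least $1/(8T)$. □

In particular, the deterministic bound $\varepsilon^{-2/3}\operatorname{polylog}N$ of [8] for two simplices does not extend to products.

## 6. Conclusion

For affine monotone variational inequalities, a product of arbitrarily many simplices admits the $1/n$ rate of mirror-prox with only polylogarithmic dependence on the dimension. The same holds for the dual gap of nonlinear monotone operators satisfying (4). We make no such claim for operators that are merely Lipschitz continuous. The results are theoretical, and the constants have not been tuned for computation.

Three questions remain open. The first is the correct power of the logarithm in Theorem 3. The second is whether some method can remove the factor $\sqrt m$ from Theorem 2 for pseudo-monotone operators. The third is whether a comparable bound holds for extensive-form games of arbitrary depth, whose natural packing descriptions can have exponentially many rows.
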